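# THE ANGLE TO THE MEAN SUBSPACE AND MINIMAX ESTIMATION OF THE CENTRAL VARIANCE SUBSPACE

Claude

*Autonomous unpublished manuscript*

*Abstract:* The central variance subspace (CVS) is usually estimated from residuals, which ties its accuracy to the smoothness of the conditional mean. We ask how the best possible accuracy depends on the angle between the CVS and the central mean subspace (CMS). We assume fixed and known dimensions, an unknown but locally smooth design density, bounded fourth moments, and nondegenerate mean and variance links. If the CVS is not contained in the CMS, a projected Hessian estimator is root-$n$ consistent and asymptotically normal without any smoothness of the mean. For an $s$-Hölder mean with $d>4s$ indices, we find the minimax rate at every angle, and one estimator attains it at all angles. When the two subspaces have equal dimension, this rate is not monotone. It is root-$n$ when they coincide and at every fixed positive angle, but slower in between. The worst case is then the geometric mean of $n^{-1/2}$ and $n^{-4s/(4s+d)}$, with an explicit logarithmic factor when $d+4s<4$.

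*Key words and phrases:* Central mean subspace, central variance subspace, dimension reduction, heteroscedasticity, minimax rate, principal angle.

## 1. Introduction

Consider a response $Y$ and a $p\times1$ predictor $X$, with $\phi(x)=E(Y|X=x)$ and $\sigma^2(x)=\mathrm{Var}(Y|X=x)$. The *central mean subspace* (CMS, Cook and Li (2002)) is the smallest subspace $M$ such that $\phi$ depends on $x$ only through the projection $P_Mx$. The *central variance subspace* (CVS, Zhu and Zhu (2009)) is the corresponding subspace $V$ for $\sigma^2$. We write $d=\dim M$ and $k=\dim V$.

Zhu and Zhu (2009) estimate $M$ exhaustively, smooth out the mean, and apply the outer product gradient method to the squared residuals. Semiparametric estimators were later developed by Zhu, Dong and Li (2013), Luo, Li and Yin (2014) and Ma and Zhu (2019). Na and Kolar (2021) apply Stein's identities to squared residuals, and their error bound adds the squared error of the fitted mean to a parametric term. These methods fit the mean and need it to be smooth.

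A rough mean is known to obstruct variance estimation (Wang, Brown, Cai and Levine (2008)). Suppose the mean is an $s$-Hölder function of $d>4s$ random predictors, with $s\le1$. Then even a constant variance has minimax rate $n^{-4s/(4s+d)}$; see Robins, Li, Tchetgen and van der Vaart (2008), Shen, Gao, Witten and Han (2020) and Aronow and Lopatto (2026). The last paper also treats $s>1$ under rough designs.

In dimension reduction the mean and the variance have separate subspaces, and these have a relative position. The simulations of Zhu and Zhu (2009) include orthogonal, oblique and identical pairs, and suggest that the position makes little difference. We ask whether this is true of the statistical problem itself. To our knowledge, the question has not been studied.

Let $\theta$ be the sine of the largest angle that a direction of $V$ makes with $M$. For $0<s<d/4$, put

$$\delta_n=\Big(\frac{\ell_n}{n^2}\Big)^{2s/(4s+d)},\qquad \ell_n=\begin{cases}\log n,&d+4s<4,\\ 1,&d+4s\ge4.\end{cases}\tag{1.1}$$

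With a locally smooth design density, bounded fourth moments and nondegenerate links, we prove that the minimax rate for $V$ is

$$r_n(\theta)=\begin{cases}\min\Big\{\delta_n,\dfrac1{\theta\sqrt n}\Big\},&k<d,\\[2mm] \dfrac1{\sqrt n}+\min\Big\{\theta\delta_n,\dfrac1{\theta\sqrt n}\Big\},&k=d,\\[2mm] \dfrac1{\sqrt n},&k>d.\end{cases}\tag{1.2}$$

Under these conditions, roughness of the mean is harmful only when $V$ lies in or near $M$. For $k=d$, exact coincidence is harmless while near coincidence is not.

Section 2 identifies $V$ from the first two conditional moments of $Y$. Section 3 gives an estimator that uses no residuals. Section 4 establishes (1.2), and then considers a CMS that cannot be estimated exhaustively. Section 5 gives examples. The conditions and proofs are in the Appendices.

## 2. The Gap between the Two Subspaces

Throughout, $p$ is fixed and $1\le d,k\le p-1$ are known. Write $Q_W=I-P_W$, let $\|\cdot\|$ be the spectral norm, and put $\mathrm{dist}(W,W')=\|P_W-P_{W'}\|$. For subspaces of equal dimension this equals $\|Q_WP_{W'}\|$.

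**Definition 2.1.** The *gap* from the CVS to the CMS is $\vartheta=\|Q_MP_V\|$.

The gap is zero exactly when $V\subseteq M$. It equals $\mathrm{dist}(M,V)$ when $k=d$, and it equals one when $k>d$.

Since $\phi$ and $\sigma^2$ need not be differentiable, we move derivatives onto test functions, as in Härdle and Stoker (1989) and Li (1992). Let $B$ be the open unit ball. Let $\chi$ be a smooth radial function that is positive on $B$ and zero elsewhere. Fix $m\ge4$, and let $\psi_1,\dots,\psi_J$ be an $L^2$-orthonormal basis of $\{\chi q: q\text{ a polynomial of degree}\le m\}$. For $r=1,2,3$, define the symmetric multilinear map

$$T_r(u)[a_1,\dots,a_r]=\Big(\int u\,\partial_{a_1}\cdots\partial_{a_r}\psi_j\,dx\Big)_{j\le J}.$$

We say that such a map $T$ is *carried by* $W$ if it vanishes whenever one argument is orthogonal to $W$. By Fubini's theorem, $T_r(u)$ is carried by $W$ if $u=u\circ P_W$. For a fixed $\kappa>0$, we call $T$ *regular on* $W$ if it is carried by $W$ and

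$$|T[a_1,\dots,a_r]|\ge\kappa\,|P_Wa_1|\cdots|P_Wa_r|\quad\text{for all }a_1,\dots,a_r.$$

Our nondegeneracy conditions, C3 and C4, say that $T_1(\phi)$ is regular on $M$ and $T_2(\sigma^2)$ is regular on $V$. They force $M$ and $V$ to be the minimal subspaces.

**Remark 1.** Let $u=u\circ P_W$ be bounded on $B$. Suppose that no distributional derivative $\partial_{a_1}\cdots\partial_{a_r}u$, with nonzero $a_i\in W$, vanishes on $B$. Then $T_r(u)$ is regular on $W$ for some $m$ and $\kappa$. Indeed, the functions $\chi q$ approximate every test function on $B$ in $C^r$, so each tuple of unit vectors is detected by some $m$. Compactness then gives a common $m$ and $\kappa$.

Thus C3 says that the whole CMS is visible on $B$. For $k=1$, C4 says that the variance function is not affine there. For $k>1$ it also excludes, for example, additive variance functions.

Define

$$S_j=\int\sigma^2\nabla^2\psi_j,\qquad R_j=\int\phi^2\nabla^2\psi_j,\qquad H_j=S_j+R_j=\int E(Y^2|X=x)\nabla^2\psi_j(x)\,dx.$$

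Our candidate matrix is the $p\times pJ$ *projected Hessian*

$$A=(H_1Q_M,\dots,H_JQ_M).$$

**Theorem 1.** *Under conditions C2 and C4, the columns of $A$ lie in $V$, and its $k$ largest singular values lie between $\kappa\vartheta$ and $C\vartheta$. In particular, the columns span $V$ if $V\not\subseteq M$.*

The use of $Y^2$ as a response goes back to Yin and Cook (2002). Removing a ridge function by directional differentiation is classical (Diaconis and Shahshahani (1984)). Here it removes $\phi^2$ using only $M$.

## 3. Estimating the CVS without Residuals

Split an i.i.d. sample $(X_i,Y_i)$, $i\le n$, into two halves, taking $n$ even. On each half, form a kernel density estimator $\tilde f$ with bandwidth $n^{-1/(2p+1)}$ and a bounded kernel of order $p+1$ supported in $B$. Let $\hat f$ be $\tilde f$ clipped to $[1/(2L),2L]$, where $L$ is the constant in Appendix A. With $\hat f_{(i)}$ computed from the half not containing $i$, put

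$$\hat G_j=\frac1n\sum_{i=1}^n\frac{Y_i\nabla\psi_j(X_i)}{\hat f_{(i)}(X_i)},\qquad \hat H_j=\frac1n\sum_{i=1}^n\frac{Y_i^2\nabla^2\psi_j(X_i)}{\hat f_{(i)}(X_i)}.$$

Let $\hat M$ be spanned by the $d$ leading left singular vectors of $\hat G=(\hat G_1,\dots,\hat G_J)$. Let $\hat V_0$ be spanned by the $k$ leading left singular vectors of $\hat A=(\hat H_1Q_{\hat M},\dots,\hat H_JQ_{\hat M})$.

**Theorem 2.** *Assume conditions C1–C4. Then $E\|\hat A-A\|^2\le C/n$. If $\vartheta>0$, then*

$$E\,\mathrm{dist}(\hat V_0,V)\le\frac C{\vartheta\sqrt n}.$$

*For each fixed distribution with $\vartheta>0$, $\sqrt n(P_{\hat V_0}-P_V)$ converges in distribution to a centered normal matrix.*

Neither $\phi$ nor $\sigma^2$ needs to be continuous here. Theorems 1 and 2 also give a test of $V\subseteq M$. Rejecting when $\sqrt n\|\hat A\|$ exceeds a large constant has uniformly small level, and has power tending to one when $\sqrt n\,\vartheta\to\infty$.

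## 4. Minimax Estimation of the CVS

### 4.1. The rate as a function of the gap

When the gap is small, $A$ is small and we also need to estimate $R_j$. Each entry of $R_j$ is a difference of two integrals $I=\int\phi^2\omega$, with $\omega\ge0$ bounded and supported in $B$. We estimate $I$ by projection U-statistics of the kind used by Laurent (1996) and Robins et al. (2008), combined with a search over subspaces. Put $h=\delta_n^{1/(2s)}$.

1. Compute $\hat f$ from the first half of the sample. If $\ell_n=1$, let $\mathcal N$ contain only the estimator $\hat M$ computed from that half. Otherwise let $\mathcal N$ be an $h^{\max(s,1)}$-net of the $d$-dimensional subspaces, of size at most $n^C$.

2. Take $N\sim\mathrm{Poisson}(\nu)$ observations from the second half, where $\nu=n/4$. Return zero if $N>n/2$. For $W\in\mathcal N$, tile $W$ by cubes of side $h$, and let $B_l$ be the set of $x\in B$ with $P_Wx$ in cube $l$. Let $\mathcal K_l$ be the kernel of the orthogonal projection $\Pi_l$, in $L^2(\omega\,dx)$, onto the functions $1_{B_l}(x)q(P_Wx)$ with $q$ a polynomial of degree less than $s$. Put
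$$U_l=\nu^{-2}\sum_{i\ne j}Y_i^*Y_j^*\mathcal K_l(X_i,X_j),\qquad Y_i^*=Y_i\omega(X_i)/\hat f(X_i).$$

3. Clip each $U_l$ to $[-\delta_n/\ell_n,\delta_n/\ell_n]$, sum over $l$, and maximize over $W\in\mathcal N$. Clip the maximum to $[0,\sqrt L\int\omega]$ to obtain $\hat I$.

This defines $\hat R_j$. Let $\hat V_1$ be spanned by the $k$ leading left singular vectors of $(\hat S_1,\dots,\hat S_J)$, where $\hat S_j=\hat H_j-P_{\hat M}\hat R_jP_{\hat M}$. The final estimator is

$$\hat V=\begin{cases}\hat V_0,&\|\hat A\|\ge t_n,\\ \hat V_1,&\|\hat A\|<t_n,\end{cases}\qquad t_n=\begin{cases}(\sqrt n\delta_n)^{-1},&k<d,\\ (\sqrt n\delta_n)^{-1/2},&k=d,\\ 0,&k>d.\end{cases}$$

It uses $d,k,s$ and $L$, but not the gap.

For $\theta\in[0,1]$, let $\mathcal P(\theta)$ be the class of distributions satisfying C1–C5 with $\theta/2\le\vartheta\le\theta$. When $k>d$ we take $\theta=1$.

**Theorem 3.** *Let $0<s<d/4$. The following hold for all large $n$, uniformly in $\theta$.*

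(a) $\displaystyle\sup_{\mathcal P(\theta)}E\,\mathrm{dist}(\hat V,V)\le Cr_n(\theta)$.

(b) *If $L$ is large enough and $\kappa$ small enough, then every estimator $\tilde V$ satisfies*
$$\sup_{\mathcal P(\theta)}\Pr\{\mathrm{dist}(\tilde V,V)\ge cr_n(\theta)\}\ge1/4.$$
*This remains true with a known uniform design, normal errors and polynomial variance functions.*

Maximizing over $\theta$ gives the rate when the gap is unrestricted.

**Corollary 1.** *Under the assumptions of Theorem 3(b), the minimax rate over all distributions satisfying C1–C5 is $\delta_n$ if $k<d$, is $n^{-1/4}\delta_n^{1/2}$ if $k=d$, and is $n^{-1/2}$ if $k>d$.*

**Remark 2.** The case $d=k=1$ explains the shape of (1.2). In the plane of the two indices, and for a small gap, $S_j$ is approximately a multiple of $\begin{pmatrix}1&\theta\\ \theta&\theta^2\end{pmatrix}$. The mean obscures only the upper left entry, by $\delta_n$. The ratio of the entries in the first row gives $\theta$ with error $\theta\delta_n+n^{-1/2}$. The ratio in the second row gives it with error $1/(\theta\sqrt n)$. Part (b) shows that nothing else in the data improves on the better of these two.

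**Remark 3.** The logarithm in (1.1) occurs in both bounds. It appears when a root-$n$ estimate of $M$ is too coarse to align cells of width $h$. Lepski and Serdyukova (2014) found a related cost of an unknown index in pointwise regression.

### 4.2. When the CMS cannot be estimated exhaustively

Without C3, some directions of the mean may be arbitrarily weak, and $M$ cannot be estimated uniformly. Let $\mathcal P'(\theta)$ be the class of distributions satisfying C1, C2, C4′ and C5 for some $M$ with $\theta/2\le\|Q_MP_V\|\le\theta$. Here $M$ need only contain the CMS, and C4′ is the third-order version of C4. Let $\delta_n^*$ be (1.1) with $\ell_n$ replaced by $\log n$.

**Theorem 4.** *Let $0<s<d/4$ and $\theta_n\in(0,1]$, with $\theta_n=1$ if $k>d$.*

(a) *If $\theta_n/\delta_n^*\to\infty$, there is an estimator, depending on $\theta_n$ and $\kappa$, whose error is $O_P(n^{-1/2}\theta_n^{-2})$ uniformly over $\mathcal P'(\theta_n)$.*

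(b) *Let $L$ be large enough and $\kappa$ small enough. Assume $\sqrt n\theta_n^2\delta_n\ge1$ if $k<d$, and $\sqrt n\theta_n^3\delta_n\ge1$ if $k=d$. Then, for large $n$, every estimator has error at least $cn^{-1/2}\theta_n^{-2}$ with probability at least $1/4$ under some member of $\mathcal P'(\theta_n)$.*

Under C4′, root-$n$ estimation at a fixed positive gap therefore does not require an exhaustive estimate of the CMS. In the range covered by both parts, the cost of doing without one is exactly a second factor $1/\theta_n$. We have not determined the rate over $\mathcal P'(\theta_n)$ for smaller gaps.

## 5. Illustrative Examples

**The six models of Zhu and Zhu (2009).** Their gaps are $1,0,2^{-1/2},1,1,0$, and the two models with gap zero have $k=d$. By Remark 1, all six satisfy C1–C4 for suitable constants. In Models 1–4 the variance is the square of one coordinate. In Models 5 and 6 it is $(x_2+e^{x_1})^2$, and

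$$\partial_a\partial_b\sigma^2=2(a_2+a_1e^{x_1})(b_2+b_1e^{x_1})+2a_1b_1e^{x_1}(x_2+e^{x_1})$$

is not identically zero for nonzero $a,b\in V$. All six configurations have $r_n\asymp n^{-1/2}$, so they would not reveal the slow regimes even with rough means.

**A slow configuration.** Take a Lipschitz mean and $d=k=8$, so that $\delta_n=n^{-1/3}$. The rate is $n^{-1/2}$ for $\theta\le n^{-1/6}$. It deteriorates to $n^{-5/12}$ at $\theta=n^{-1/12}$, and returns to $n^{-1/2}$ at fixed $\theta>0$. The same exponents arise for $d=k=1$ and $s=1/8$.

**An affine variance.** Condition C4 cannot simply be deleted. In the scheme of Section B.5, take $M_0=M_1=\mathrm{span}(e_1)$, $\phi_0=x_1^2$, $v_0=3+x_p$, $v_1=v_0+\varepsilon x_1$, $u_0=x_1$ and $u_1=0$. This gives a lower bound of order $\delta_n$, although the gap is close to one.

## Appendix A: Some conditions

Fix $L\ge1$ and $\kappa>0$.

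(C1) $X$ has a density $f$. On $\mathcal D=\{|x|<2\}$, we have $1/L\le f\le L$, and the partial derivatives of $f$ up to order $p+1$ are bounded by $L$.

(C2) $\phi=\phi\circ P_M$ and $\sigma^2=\sigma^2\circ P_V$, where $\dim M=d$ and $\dim V=k$. Also $E(Y^4|X=x)\le L$ on $B$.

(C3) $T_1(\phi)$ is regular on $M$.

(C4) $T_2(\sigma^2)$ is regular on $V$.

(C4′) $T_3(\sigma^2)$ is regular on $V$.

(C5) On $B$, the derivatives of $\phi$ of order less than $s$ are bounded by $L$. Those of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. Derivative tensors are measured in Euclidean norm.

All conditions except C1 are invariant under rotations.

## Appendix B: Proofs

The constants $c,C>0$ depend only on $p,d,k,s,L,\kappa$, the kernel and the test functions. We write $\delta=\delta_n$ and $\ell=\ell_n$. For $s<d/4$,

$$h^{2s}=\delta,\qquad n^2h^d\delta^2=\ell,\qquad nh^d\to0,\qquad \sqrt n\,\delta\to\infty.\tag{B.1}$$

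### B.1. Three lemmas

**Lemma 1.** *Assume C1 and C2. Let $\omega$ be a fixed bounded function supported in $B$, let $r\in\{1,2\}$, and put $m_r(x)=E(Y^r|X=x)$. Then*

$$\frac1n\sum_i\frac{Y_i^r\omega(X_i)}{\hat f_{(i)}(X_i)}-\int m_r\omega$$

*has second moment $O(1/n)$, uniformly. For a fixed distribution, it equals*

$$\frac1n\sum_i\{Y_i^r-m_r(X_i)\}\frac{\omega(X_i)}{f(X_i)}+o_P(n^{-1/2}).$$

*Proof.* On $B$, both the bias and the variance of $\tilde f$ are $O(n^{-(p+1)/(2p+1)})=o(n^{-1/2})$. The fourth moment bound for independent sums gives $\sup_BE(\tilde f-f)^4=o(1/n)$. Put $\rho=f/\hat f$. Whether or not clipping occurs,

$$|\rho-1|\le C|\tilde f-f|,\qquad |\rho-1+(\tilde f-f)/f|\le C(\tilde f-f)^2.$$

For bounded $u$ supported in $B$, the integral $\int(u/f)(\tilde f-E\tilde f)$ is the centered sample mean of a kernel smoothing of $u/f$. That smoothing is uniformly bounded. Hence

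$$E\Big\{\int u(\rho-1)\Big\}^2=O(1/n),\qquad E\Big\{\int_B(\rho-1)^2\Big\}^2=o(1/n).\tag{B.2}$$

Given one half of the sample, the average over the other half has mean $\int m_r\omega\rho$ and variance $O(1/n)$. This proves the first claim.

For the second claim, replacing $\hat f$ by $f$ in the conditionally centered average costs $o_P(n^{-1/2})$, by (B.2). Expand the conditional mean as above with $u=m_r\omega$, and note that the smoothing of $u/f$ converges to $u/f$ in $L^2$. Averaging over the two halves gives the stated expansion. ∎

The next lemma is a form of the bound of Wedin (1972).

**Lemma 2.** *Let $F$ have its columns in a $k$-dimensional subspace $W$, and $k$-th singular value at least $\gamma>0$. Let $\hat W$ be the leading $k$-dimensional left singular subspace of $F+\Xi$. Then $\mathrm{dist}(\hat W,W)\le2\|\Xi\|/\gamma$. If $\|\Xi\|\le\gamma/2$, then $\mathrm{dist}(\hat W,W)\le2\|Q_W\Xi\|/\gamma$.*

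*Proof.* The first claim is trivial if $\|\Xi\|>\gamma/2$. Otherwise the leading $k$ left and right singular vectors satisfy $U_{\rm left}=(F+\Xi)U_{\rm right}\Sigma^{-1}$, with $\|\Sigma^{-1}\|\le2/\gamma$. Multiply by $Q_W$ and use $Q_WF=0$. ∎

The matrix $G$ with columns $\int\phi\nabla\psi_j$ has its columns in $M$. Under C3, its $d$-th singular value is at least $\kappa$. Under C1–C3, Lemmas 1 and 2 therefore give

$$E\,\mathrm{dist}^2(\hat M,M)\le C/n.\tag{B.3}$$

**Lemma 3.** *Assume C1–C3 and C5, with $s<d/4$. Then $E|\hat I-I|\le C\delta$. For each fixed $\eta>0$, $\Pr(|\hat I-I|>\eta)=O(n^{-1/2})$ uniformly. If $\ell_n$ is replaced by $\log n$ throughout, C3 is not needed.*

*Proof.* The event $N>n/2$ has exponentially small probability, so we may work with an unrestricted Poisson sample. Condition on the first half, and write $\|\cdot\|_\omega$ for the norm of $L^2(\omega\,dx)$.

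For a fixed $W$ there are $O(h^{-d})$ cells, each of volume $O(h^d)$. The $U_l$ are independent, and

$$EU_l=\|\Pi_l(\phi\rho)\|_\omega^2\le Ch^d.$$

Since $E(Y^{*2}|X=x)f(x)\le C\omega(x)$, the variance formula for Poisson U-statistics gives

$$\mathrm{Var}(U_l)\le C\nu^{-1}\|\Pi_l(\phi\rho)\|_\omega^2+C\nu^{-2}\,\mathrm{rank}(\Pi_l).$$

By (B.1), $EU_l^2\le Cn^{-2}$ and $\sum_lEU_l^2\le C\delta^2/\ell$. Clipping thus changes the mean of the sum by at most $(\ell/\delta)\sum_lEU_l^2\le C\delta$. By Bernstein's inequality, for $x\ge1$ the clipped sum deviates from its mean by more than $x\delta$ with probability at most $2e^{-cx\ell}$.

Put $\Pi_W=\sum_l\Pi_l$. As $\log|\mathcal N|\le C\ell$, the clipped sums are within $\delta\xi$ of $\|\Pi_W(\phi\rho)\|_\omega^2$ simultaneously for all $W\in\mathcal N$, where $\Pr(\xi>x)\le Ce^{-cx}$.

For every $W$, compare $\phi\rho$ successively with $\phi$, with $\phi\circ P_W$, and with the cellwise Taylor polynomials of $\phi\circ P_W$. This gives

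$$0\le\|\phi\rho\|_\omega^2-\|\Pi_W(\phi\rho)\|_\omega^2\le C\Big\{\int_B(\rho-1)^2+\mathrm{dist}(W,M)^{2\min(s,1)}+h^{2s}\Big\}.$$

Also $\|\phi\rho\|_\omega^2-I=2\int\phi^2\omega(\rho-1)+\int\phi^2\omega(\rho-1)^2$. Consequently,

$$|\hat I-I|\le C\Big\{\delta(1+\xi)+\min_{W\in\mathcal N}\mathrm{dist}(W,M)^{2\min(s,1)}+\Big|\int\phi^2\omega(\rho-1)\Big|+\int_B(\rho-1)^2\Big\}.$$

For the net, the minimum is at most $\delta$. Otherwise, by (B.3), its expectation is at most $Cn^{-\min(s,1)}$, and this is $O(\delta)$ because $d+4s\ge4$. The first claim follows from (B.2). The second follows from the tail of $\xi$ and from Markov's inequality applied with (B.2) and (B.3). ∎

### B.2. Proofs of Theorems 1 and 2

We have $R_jQ_M=0$ and $S_j=P_VS_jP_V$. Thus $H_jQ_M=P_VS_jP_VQ_M$, which gives the inclusion and $\|A\|\le C\vartheta$. Choose a unit vector $b\perp M$ with $|P_Vb|=\vartheta$. For unit $a\in V$,

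$$|A^Ta|^2\ge\sum_j(a^TS_jb)^2\ge\kappa^2\vartheta^2.$$

This proves Theorem 1.

Put $Z=\|\hat A-A\|$. Since

$$\hat H_jQ_{\hat M}-H_jQ_M=(\hat H_j-H_j)Q_{\hat M}+H_j(Q_{\hat M}-Q_M),$$

Lemma 1 and (B.3) give $EZ^2\le C/n$. The risk bound in Theorem 2 follows from Theorem 1 and Lemma 2.

If $\vartheta>0$, then $G$ and $A$ have ranks exactly $d$ and $k$. Hence $P_{\hat V_0}$ is a smooth function of $(\hat G,\hat H_1,\dots,\hat H_J)$ near the true value. These statistics are jointly asymptotically normal by Lemma 1, and the delta method completes the proof. ∎

### B.3. The upper bounds in Theorems 3 and 4

*Proof of Theorem 3(a).* For $k>d$, use Theorem 2. Let $k\le d$. The matrix $(S_1,\dots,S_J)$ has its columns in $V$ and $k$-th singular value at least $\kappa$. Since $\hat R_j$ is bounded, Lemma 1 and (B.3) give

$$\hat S_j-S_j=-P_M(\hat R_j-R_j)P_M+\Xi_j,\qquad E\|\Xi_j\|\le Cn^{-1/2}.$$

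By Lemmas 2 and 3, $E\,\mathrm{dist}(\hat V_1,V)\le C\delta$.

If $k=d$, then $\|Q_VP_M\|=\vartheta$. The total perturbation exceeds $\kappa/2$ with probability $O(n^{-1/2})$. The second part of Lemma 2 then gives

$$E\,\mathrm{dist}(\hat V_1,V)\le C(\vartheta\delta+n^{-1/2}).$$

In both cases, $\hat V_1$ has risk $O(r_n(\vartheta))$ when $\vartheta=O(t_n)$, and $\hat V_0$ has risk $O(r_n(\vartheta))$ when $t_n=O(\vartheta)$. By Theorem 1, $\kappa\vartheta-Z\le\|\hat A\|\le C_0\vartheta+Z$ for a constant $C_0$. There are three cases.

- If $\vartheta\le t_n/(2C_0)$, then $\hat V=\hat V_1$ unless $Z\ge t_n/2$. This exception has probability at most $C/(nt_n^2)$, which is $C\delta^2$ for $k<d$ and $C\delta/\sqrt n$ for $k=d$.
- If $\vartheta\ge2t_n/\kappa$, then $\hat V=\hat V_0$ unless $Z\ge\kappa\vartheta/2$. This exception has probability at most $C/(\vartheta\sqrt n)$.
- Otherwise both estimators have risk $O(r_n(\vartheta))$, and the loss of $\hat V$ is at most the sum of their losses.

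The loss is at most one, and $r_n(\vartheta)\le2r_n(\theta)$ on $\mathcal P(\theta)$. The result follows. ∎

*Proof of Theorem 4(a).* Put $S=T_3(\sigma^2)$ and $R=T_3(\phi^2)$. Lemmas 1 and 3 give estimators $\hat H$ of $S+R$ and $\hat R$ of $R$, with errors $O_P(n^{-1/2})$ and $O_P(\delta_n^*)$ in Euclidean norm.

Consider all $(V',M',S',R')$ such that $\dim V'=k$, $\dim M'=d$, $S'$ is regular on $V'$, $R'$ is carried by $M'$, and $\|Q_{M'}P_{V'}\|\ge\theta_n/2$. From a countable dense subset, choose one that comes within 1 of the infimum of

$$\sqrt n\,|S'+R'-\hat H|+|R'-\hat R|/\delta_n^*.$$

The estimator is $V'$. The true values satisfy the constraints, so

$$|S'+R'-S-R|=O_P(n^{-1/2}),\qquad |S'-S|=O_P(\delta_n^*).$$

Let $D=\mathrm{dist}(V,V')$, and take a unit vector $a\perp V$ with $|P_{V'}a|=D$. For unit $e\in V'$,

$$\kappa D\le|S'[a,e,e]|=|(S'-S)[a,e,e]|.$$

Hence $D\le\theta_n/4$ with probability tending to one. On that event there are unit vectors $b\perp M$ and $b'\perp M'$ with $|P_{V'}b|\ge\theta_n/4$ and $|P_{V'}b'|\ge\theta_n/2$. Each of $S$, $R$ and $R'$ vanishes at $[a,b,b']$. Therefore

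$$\kappa D\theta_n^2/8\le|S'[a,b,b']|=|(S'+R'-S-R)[a,b,b']|=O_P(n^{-1/2}).\qquad∎$$

### B.4. Imitating variance by a rough mean

Let $\mathbf P(\phi,v)$ be the law of $n$ observations with $X$ uniform on $\mathcal D$ and $Y|X\sim N(\phi(X),v(X))$. The next lemma shows that a random mean can imitate a small additional variance depending on $P_Mx$. Its moment matching follows Wang et al. (2008) and Shen et al. (2020). Weights whose squares sum to one are also used by Aronow and Lopatto (2026).

**Lemma 4.** *Fix $K\ge1$ and $s<d/4$. There is $\zeta\in(0,1)$ such that the following holds for all large $n$. Let $\dim M=d$, and let $\phi_0,u,v$ be polynomials of degree at most 6, bounded by $K$ on $\mathcal D$. Suppose that $v\ge1/2$ there, and that $\phi_0$ and $u$ are functions of $P_Mx$. For $0\le\varepsilon\le\zeta\delta$, put $\tau=2K\zeta\delta+\varepsilon u$.*

*Then there are a random function $\phi=\phi\circ P_M$ and a random rotation $O$ with the following properties. The $s$-Hölder norm of $\phi-\phi_0$ on $\mathcal D$ is at most 1, $\sup_{\mathcal D}|\phi-\phi_0|=O(\delta^{1/2})$, $\|O-I\|\le n^{-1/2}$, and*

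$$\mathrm{TV}\big\{E\,\mathbf P(\phi\circ O,v\circ O),\ \mathbf P(\phi_0,v+\tau)\big\}\le1/8.$$

*Proof.* In this proof, constants may depend on $K$ but not on $\zeta$. Identify $M$ with $\mathbb R^d$. Take a smooth compactly supported $w$ with $\sum_{l\in\mathbb Z^d}w(t-l)^2=1$, and put

$$w_l(x)=\tau(x)^{1/2}w(P_Mx/h-l),\qquad \phi=\phi_0+\sum_l\xi_lw_l.$$

Here the $\xi_l$ are i.i.d. from the $q$-point Gauss–Hermite law, with $q$ fixed so that $n\delta^q\to0$. They are bounded and share their first $2q-1$ moments with $N(0,1)$.

The function $\{\tau/(\zeta\delta)\}^{1/2}$ has bounded derivatives, the supports of the $w_l$ have bounded overlap, and $\delta^{1/2}=h^s$. So $\phi-\phi_0$ has Hölder norm at most $C\zeta^{1/2}$ and supremum at most $C\delta^{1/2}$.

If $\ell=1$, take $O=I$. Otherwise, fix unit vectors $e\in M$ and $e'\perp M$. Let $O$ rotate their plane by an independent angle $\gamma$, uniform on $[0,\zeta n^{-1/2}]$.

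*Step 1: passing to normal coefficients.* Let $N_l$ count the points $OX_i$ in the support of $w_l$. Given $O$, it is binomial with mean $O(nh^d)$. Hence $\sum_lEN_l^r\le C_rn$ for each integer $r\ge1$.

Condition on the design and $O$, and replace the $\xi_l$ by standard normal variables one at a time. Given the other coefficients, $\xi_l$ translates a normal density with covariance at least $I/2$. The direction of translation has squared length at most $C\delta N_l$. Expand the density in $\xi_l$ through order $2q-1$. The polynomial terms have the same expectation under both laws, and the remainder has expected $L^1$ norm at most $C(\delta N_l)^q$. The total cost in total variation is at most $Cn\delta^q=o(1)$.

*Step 2: the conditional normal laws.* Standardize the responses by $\phi_0(X_i)$ and $\{(v+\tau)(X_i)\}^{1/2}$. Given the design, they are $N(0,I_n)$ under $\mathbf P(\phi_0,v+\tau)$. Under the mixture with normal coefficients, and given $O$ as well, they are $N(\mu_O,I_n+\Delta_O)$.

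Write $\Delta_O=D_O+\Gamma_O$ for its diagonal and off-diagonal parts. Since $\sum_lw_l^2=\tau$, the entries of $\mu_O$ and $D_O$ are at most $C\zeta n^{-1/2}$ in absolute value. Moreover,

$$|(\Gamma_O)_{ij}|\le C\zeta\delta\,1\{|P_MO(X_i-X_j)|\le Ch\}.\tag{B.4}$$

By (B.1), the Frobenius norm satisfies $E\|\Gamma_O\|_F^2\le C\zeta^2\ell$. Row sums give $\|\Gamma_O\|\le C\delta\max_lN_l$. Also $\Pr(\max_lN_l>\delta^{-1/2})\le\delta^q\sum_lEN_l^{2q}=o(1)$. So the event

$$\mathcal G_O=\{\|\Gamma_O\|_F^2\le\zeta\ell,\ \|\Delta_O\|\le C\delta^{1/2}\}$$

has probability at least $1-C\zeta-o(1)$.

*Step 3: the second moment.* Let $\Lambda_O$ be the likelihood ratio of $N(\mu_O,I_n+\Delta_O)$ to $N(0,I_n)$, and let $O'$ be an independent copy of $O$. On $\mathcal G_O\cap\mathcal G_{O'}$, Gaussian integration under $N(0,I_n)$ gives

$$E_0(\Lambda_O\Lambda_{O'})\le\det(I_n-\Delta_O\Delta_{O'})^{-1/2}\exp\{C|\mu_O|^2+C|\mu_{O'}|^2\}.$$

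The power series for the log determinant bounds the first factor by

$$\exp\{\tfrac12\mathrm{tr}(\Delta_O\Delta_{O'})+\|\Delta_O\Delta_{O'}\|_F^2\}.$$

Here $\|\Delta_O\Delta_{O'}\|_F^2\le C\delta\ell=o(1)$. Thus

$$E_0(\Lambda_O\Lambda_{O'})\le\exp\{C\zeta^2+o(1)+F\},\qquad F=|\mathrm{tr}(\Gamma_O\Gamma_{O'})|\le\zeta\ell.$$

If $\ell=1$, then $e^F\le1+C\zeta$. If $\ell=\log n$, then $e^F\le1+n^\zeta F$, and we bound $EF$ as follows. The conditions $|P_MOz|\le Ch$ and $|P_MO'z|\le Ch$ together force $|e'^TOz|\le Ch/|\gamma-\gamma'|$. The vector $X_1-X_2$ has a bounded density and bounded support. So (B.4) gives

$$EF\le Cn^2\delta^2h^d\,E\min\Big\{1,\frac h{|\gamma-\gamma'|}\Big\}\le C\ell\Big(\frac{h\sqrt n}\zeta\Big)^{1/2}.$$

Because $d+4s<4$, we have $h\sqrt n\le n^{-c}$ for large $n$. Hence $n^\zeta EF\to0$ when $\zeta$ is small.

In both cases, $\bar\Lambda=E_O(\Lambda_O1_{\mathcal G_O})$ satisfies $E\bar\Lambda^2\le1+C\zeta+o(1)$ and $E\bar\Lambda\ge1-C\zeta-o(1)$ under $\mathbf P(\phi_0,v+\tau)$. The total variation distance is therefore at most

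$$E|\bar\Lambda-1|+\Pr(\mathcal G_O^c)+o(1)\le C\zeta^{1/2}+o(1).$$

Choosing $\zeta$ small completes the proof. ∎

### B.5. The lower bounds in Theorems 3 and 4

*Admissible links.* Suppressing the other arguments, write

$$g(z)=1+(z^2+x_2^2+\dots+x_k^2)^3.$$

On $\mathbb R^k$ we have $|t|^6=E(\xi^Tt)^6/15$, where $\xi\sim N(0,I_k)$. For nonzero $a_1,a_2,a_3$, it follows that

$$(\partial_{a_1}\partial_{a_2}\partial_{a_3})^2|t|^6=48\,E\prod_{i=1}^3(a_i^T\xi)^2>0.$$

So every second or third directional derivative of $|t|^6$ is a nonzero polynomial of degree at most $4\le m$. Such a polynomial has a nonzero integral against $\chi$ times itself.

The variance functions below are positive multiples of $1+|t|^6$ composed with linear maps of rank $k$, and they range over a compact family. They therefore satisfy C4 and C4′ with a common $\kappa$. Similarly, $\phi_0=|P_Mx|^2$ satisfies C3 with constant $2\kappa$, for small $\kappa$. For large $L$ and $n$, the perturbations and rotations in Lemma 4 preserve the required conditions and the gap.

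*The root-$n$ bound.* Take any pair $(\phi_0,v_0)$ below. If $k>d$, use $v_0=g(x_1)$ and $M=\mathrm{span}(e_1,\dots,e_d)$. Rotate both functions by the angle $cn^{-1/2}$, in a plane spanned by one vector in the CVS and one orthogonal to it. The gap is unchanged, the CVS moves by order $n^{-1/2}$, and the Kullback–Leibler divergence between the samples is at most $Cc^2$. Le Cam's two-point bound gives an error of order $n^{-1/2}$ with probability at least $1/4$. This settles $k>d$ in both theorems.

*A two-mixture scheme.* Suppose that $(M_i,v_i,u_i)$, $i=0,1$, satisfy the assumptions of Lemma 4 with a common $\phi_0$ and a common $\varepsilon\le\zeta\delta$. Suppose also that

$$\mathcal E:=\sup_{\mathcal D}|v_0+\varepsilon u_0-v_1-\varepsilon u_1|\le c_0n^{-1/2}.\tag{B.5}$$

For small $c_0$, Pinsker's inequality puts the two laws $\mathbf P(\phi_0,v_i+2K\zeta\delta+\varepsilon u_i)$ within $1/4$ in total variation. The two mixtures are then within $1/2$.

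Under mixture $i$, the CVS is within $n^{-1/2}$ of the subspace $V_i$ belonging to $v_i$. Hence every estimator has error at least

$$\tfrac12\mathrm{dist}(V_0,V_1)-n^{-1/2}$$

with probability at least $1/4$ under some component of one mixture. Combined with the root-$n$ bound, this is a lower bound of order $\mathrm{dist}(V_0,V_1)+n^{-1/2}$.

Put $\lambda=3\theta/4$, and take $n$ large enough that $\varepsilon\le1/10$. In each construction below, $V_i$ is spanned by $e_2,\dots,e_k\in M_i$ and one further vector orthogonal to them. The gap is the sine of the angle between that vector and $M_i$, and direct calculation places it in $[\theta/2,\theta]$. One constant $K$ serves for all the constructions.

*Proof of Theorem 3(b).* Let $M_0=M_1=M=\mathrm{span}(e_1,\dots,e_d)$, $\phi_0=|P_Mx|^2$, $v_0=g(x_1+\lambda x_p)$ and $u_1=0$.

If $k<d$, take

$$v_1=g(x_1+\lambda x_p+\varepsilon x_d),\qquad \varepsilon u_0=g(x_1+\varepsilon x_d)-g(x_1).$$

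The function in (B.5) is a mixed second difference, so $\mathcal E\le C\varepsilon\lambda$. Also $\mathrm{dist}(V_0,V_1)\asymp\varepsilon$. Choose $\varepsilon=c\min\{\delta,1/(\theta\sqrt n)\}$.

If $k=d$, take

$$v_1=\frac{g(x_1+(1+\varepsilon)\lambda x_p)}{1+\varepsilon},\qquad u_0=-\frac{g(x_1)}{1+\varepsilon}.$$

Then $v_1-v_0-\varepsilon u_0=\Phi(1+\varepsilon)-\Phi(1)$, where

$$\Phi(r)=\frac{g(x_1+r\lambda x_p)-g(x_1)}r=\lambda x_p\int_0^1g'(x_1+tr\lambda x_p)\,dt.$$

Since $|\Phi'|\le C\lambda^2$, we have $\mathcal E\le C\varepsilon\lambda^2$, while $\mathrm{dist}(V_0,V_1)\asymp\varepsilon\lambda$. Choose $\varepsilon=c\min\{\delta,1/(\theta^2\sqrt n)\}$.

In both cases the scheme gives a lower bound of order $r_n(\theta)$. ∎

*Proof of Theorem 4(b).* Let $\theta=\theta_n$, $\phi_0=0$ and $z_\pm=x_1\pm\lambda x_p$. Put

$$M_0=\mathrm{span}(e_1+\lambda e_p,e_2,\dots,e_d),\qquad M_1=\mathrm{span}(e_1-\lambda e_p,e_2,\dots,e_d).$$

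If $k<d$, let $\Psi(z)=\{g(z+\varepsilon x_d)-g(z)\}/\varepsilon$, and take

$$v_0=g(x_1),\quad v_1=g(x_1+\varepsilon x_d),\quad u_0=\tfrac12\Psi(z_+),\quad u_1=-\tfrac12\Psi(z_-).$$

The function in (B.5) is $\varepsilon\{\Psi(z_+)+\Psi(z_-)-2\Psi(x_1)\}/2$. So $\mathcal E\le C\varepsilon\lambda^2$, while $\mathrm{dist}(V_0,V_1)\asymp\varepsilon$. Choose $\varepsilon=c/(\theta^2\sqrt n)$.

If $k=d$, take

$$v_0=g(x_1-\tfrac12\varepsilon\lambda x_p),\quad v_1=g(x_1+\tfrac12\varepsilon\lambda x_p),\quad u_0=\tfrac12g(z_+),\quad u_1=\tfrac12g(z_-).$$

Both $v_1-v_0$ and $\varepsilon(u_0-u_1)$ equal $\varepsilon\lambda x_pg'(x_1)+O(\varepsilon\lambda^3)$. So $\mathcal E\le C\varepsilon\lambda^3$, while $\mathrm{dist}(V_0,V_1)\asymp\varepsilon\lambda$. Choose $\varepsilon=c/(\theta^3\sqrt n)$.

In both cases the assumption on $\theta_n$ ensures that $\varepsilon\le\zeta\delta$, and the scheme gives a lower bound of order $n^{-1/2}\theta_n^{-2}$. ∎
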